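\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wid}{\operatorname{wd}}

\begin{document}

\title{Matrix Games, Payoff Noise, and the Stability Threshold of Mixed Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times M$ matrix games with independent standard Gaussian payoffs, for large $N$ at a fixed aspect ratio, and add Gaussian noise of strength $\varepsilon\to0$ to the payoffs of both players. The noise need not be zero-sum. We prove that the set of strategies in use loses its stability at $\varepsilon\asymp N^{-3/2}$, and we find the limiting probability that it survives at this scale. Below the threshold the response is linear, with an explicit random susceptibility of order $\sqrt N$. For every vanishing $\varepsilon$ above it, all Nash equilibria lie at relative distance $(K+o(1))\varepsilon^{2/3}$ from the unperturbed one, with $K$ explicit. For zero-sum noise in this range, the rescaled weight of a typical active strategy converges, in finite-dimensional distributions, to a fractional Brownian motion of Hurst index $2/3$. In the same setting we determine the smallest error with which an optimal strategy can be inferred from noisy payoffs.
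\end{abstract}

\maketitle

Game theory predicts the behaviour of rational players from a table of payoffs, and the prediction is usually a mixed strategy \cite{NM,Nash}. Since payoffs are never known exactly, such a prediction is useful only if it is stable. Harsanyi showed that the equilibria of almost every finite game survive sufficiently small perturbations \cite{Harsanyi}. This leaves open how small the perturbations must be when the players have many strategies, and what happens when they are larger. Games with random payoffs are a natural setting for both questions. Berg and Engel computed the value and the distribution of strategy weights of large random matrix games by the replica method, and they closed by proposing the study of payoff perturbations \cite{BE}. Much has since been proved about a single random game, including the mean support size \cite{Jonasson}, the order of the value \cite{CM} and their joint limit law \cite{Zhou} for square matrices, and the expected number of equilibria of bimatrix games \cite{MB}. On stability, there are structural results for games assumed to be stable \cite{BB} and polynomial condition bounds from smoothed analysis \cite{AS}. In physics, systems with as many active constraints as degrees of freedom are expected to respond non-linearly \cite{jam}. To our knowledge neither the stability threshold of a random game nor its response beyond the threshold has been determined.

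In this letter we determine both for Gaussian payoffs, at every vanishing noise strength. Near the threshold only a bounded number of strategies change, so errors that are polynomial in the size of the game cannot be afforded. Our main step compares the joint law of the two equilibria with a product measure, with an error governed by the scale of the rearrangement and not by the size of the game.

Player $X$ chooses a row and player $Y$ a column of an $N\times M$ matrix $C$ with independent standard Gaussian entries, and $Y$ pays $C_{ij}$ to $X$. Almost surely the optimal mixed strategies $x^*,y^*$ are unique, and their supports $S,T$ have the same size $k$. In the perturbed game $X$ receives $A_{ij}$ and $Y$ loses $B_{ij}$, where
\[
A=C+\varepsilon E,\qquad B=C+\varepsilon F .
\]
The pairs $(E_{ij},F_{ij})$ are independent of each other and of $C$. They are centred Gaussian with unit variances and correlation $\varrho$, so $\varrho=1$ is the zero-sum case. A Nash equilibrium is a pair of non-zero vectors $x',y'\ge0$, each taken up to scale, with
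\begin{equation}\label{nash}
p':=Ay'=\lambda'\one-s',\qquad q':=B^Tx'=\mu'\one+t',\qquad s',t'\ge0,\qquad s'\cdot x'=t'\cdot y'=0 .
\end{equation}
The game is almost surely non-degenerate. Thus the supports $S',T'$ of an equilibrium have a common size $k'$, the slacks $s',t'$ are positive off the supports, and the linear equations on the supports are non-singular. Normalizing $x',y'$ as probability vectors, we measure the response by
\[
\delta_X=\frac{\|x'-x^*\|}{\|x^*\|},\qquad \delta_Y=\frac{\|y'-y^*\|}{\|y^*\|},\qquad d=|S\triangle S'|+|T\triangle T'| ,
\]
where $\|\cdot\|$ is the Euclidean or operator norm.

Let $\varphi,\Phi$ be the density and distribution function of a standard Gaussian $Z$. Put $H=1-\Phi$, $h=\varphi/H$ and $\psi(a)=\E[(Z-a)^2\mid Z>a]$. Since $\psi$ decreases strictly from $\infty$ to $0$, the equations
\begin{equation}\label{ab}
H(a)=\alpha H(b)=:\theta,\qquad \psi(a)\psi(b)=1
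\end{equation}
have a unique solution for each $\alpha>0$. Here $\theta$ is the fraction of active strategies found in \cite{BE}. Define
\begin{align*}
\Lambda_X&=h(a)\sqrt{\psi(a)}+h(b), & K_X^3&=3\sqrt{\pi/2}\,(1+\psi(b))/\Lambda_X,\\
\Lambda_Y&=h(b)\sqrt{\psi(b)}+h(a), & K_Y^3&=3\sqrt{\pi/2}\,(1+\psi(a))/\Lambda_Y .
\end{align*}
Finally let $(V_1,V_2)$ have the density
\begin{equation}\label{V}
\frac{v_1v_2\,(v^2+2v+3)\,e^{-v/2}}{4\sqrt{2\pi}\,v^{5/2}}
=v_1v_2\,\frac{d^2}{dv^2}\frac{e^{-v/2}}{\sqrt{2\pi v}},\qquad v=v_1+v_2,\quad v_1,v_2>0 .
\end{equation}
The second form shows that this is a probability density with $\chi^2_3$ marginals.

\begin{theorem}\label{main}
Let $M/N\to\alpha\in(0,\infty)$ and $0<\varepsilon=\varepsilon_N\to0$. Let $\varrho=\varrho_N\in[-1,1]$ be arbitrary, and put $\tau_N=\varepsilon N^{3/2}$.

(a) If $\tau_N\to0$, then with probability tending to one the perturbed game has a unique equilibrium, and its supports are $S,T$. Moreover $(\delta_X,\delta_Y)/(\varepsilon\sqrt{\theta N})$ converges in law to $(V_1^{-1/2},V_2^{-1/2})$.

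(b) If $\tau_N\to\tau\in(0,\infty)$, the probability that there is an equilibrium with supports $S,T$ tends to
\begin{equation}\label{surv}
P(\tau)=\E\exp\Big[-\frac{\tau\,\theta^{3/2}}{\sqrt{2\pi}}\Big(\frac{\Lambda_X}{\sqrt{V_1}}+\frac{\Lambda_Y}{\sqrt{V_2}}\Big)\Big].
\end{equation}
The maxima of $d$, $(N\delta_X)^{\pm1}$ and $(N\delta_Y)^{\pm1}$ over all equilibria are tight.

(c) If $\tau_N\to\infty$, then in probability, uniformly over all equilibria,
\[
\frac{\delta_X}{\varepsilon^{2/3}}\to K_X,\qquad \frac{\delta_Y}{\varepsilon^{2/3}}\to K_Y,\qquad
\frac{|S\triangle S'|}{k\varepsilon^{2/3}}\to\sqrt{\tfrac2\pi}\,h(a)K_Y,\qquad
\frac{|T\triangle T'|}{k\varepsilon^{2/3}}\to\sqrt{\tfrac2\pi}\,h(b)K_X .
\]
\end{theorem}

For square games $a=b=0$, $\theta=1/2$ and $K_X=K_Y=(3\pi/2)^{1/3}$. The exponents have a simple heuristic explanation, which the proof does not use. The active submatrix is square, so its smallest singular values give a linear response $\varepsilon\sqrt N$. A displacement $\delta$ drives about $N\delta$ strategies into or out of use. These block the $N\delta$ softest modes, which leaves $\delta^2\approx\varepsilon^2/\delta$. The two laws meet when $N\delta\approx1$. In a cavity calculation the same exponent comes from the $3/2$-power singularity of the arc-cosine kernel \cite{CS}.

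\medskip
We use three standard tools. The first is the Kac--Rice formula \cite{AW}. Let $\mathcal F(\xi)$ be a smooth field with as many components as variables. Suppose that it is affine in a Gaussian vector and has a density $\mathsf p_\xi$ at each $\xi$. Then for a non-negative weight $f$, the sum over non-singular zeros satisfies
\begin{equation}\label{KR}
\E\sum_{\mathcal F(\xi)=0}f=\int \mathsf p_\xi(0)\,\E\big[|\det \mathcal F'(\xi)|\,f\,\big|\,\mathcal F(\xi)=0\big]\,d\xi .
\end{equation}
Equilibria were counted in this way in \cite{MB}. Conditioning on one critical point in order to study its surroundings is familiar from spin glasses \cite{Subag}.

The second tool is Gordon's comparison \cite{Gordon}, applied to games in \cite{CM}. Let $G$ be a standard Gaussian matrix, $g$ a standard Gaussian vector and $\wid(\mathcal Z)=\E\sup_{z\in\mathcal Z}g\cdot z$. For sets $\mathcal Z,\mathcal W$ of unit vectors, each of
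\begin{equation}\label{gordon}
\inf_{w\in\mathcal W}\sup_{z\in\mathcal Z}z^TGw\ge\wid(\mathcal Z)-\wid(\mathcal W)-\gamma,\qquad
\sup_{w\in\mathcal W}\sup_{z\in\mathcal Z}z^TGw\le\wid(\mathcal Z)+\wid(\mathcal W)+\gamma
\end{equation}
holds with probability at least $1-e^{-\gamma^2/2}$.

Third, for $G$ of size $\ell\times\ell$ one has $\E(\det G)^2=\ell!$ and $\E(\det G)^4=\ell!(\ell+2)!/2\le(\ell+1)!^2$. Let $G_0$ be a fixed matrix of rank at most one with $\|G_0\|\le\beta\sqrt\ell$. Rotating to coordinate axes and expanding gives, for a fixed border $f,\mathbf e,\mathbf c$,
\begin{equation}\label{det}
\begin{aligned}
\|\det(G+G_0)\|_{L^4}&\le(1+\beta)\sqrt{(\ell+1)!},\\
\Big\|\det\begin{pmatrix}f&\mathbf e^T\\ \mathbf c&G+G_0\end{pmatrix}\Big\|_{L^4}
&\le(1+\beta)\sqrt{(\ell+1)!}\,\Big(|f|+\frac{\|\mathbf e\|\|\mathbf c\|}{\sqrt\ell}\Big).
\end{aligned}
\end{equation}

\medskip
We begin with the unperturbed game. From now on $x,y$ are its optimal strategies scaled to unit Euclidean length. Write
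\[
p=Cy=\lambda\one-s,\qquad q=C^Tx=\mu\one+t,\qquad \nu=x^TCy=\lambda\|x\|_1=\mu\|y\|_1 .
\]
The value of the game is $\bar\nu=\nu/(\|x\|_1\|y\|_1)$. Put $\omega=(x,y,p,q)$. Let $D$ be the bilinear form $C-\bar\nu\one\one^T$ restricted to $(\R^S\cap x^\perp)\times(\R^T\cap y^\perp)$, and let $\Delta=\det D$. We write $\Prob_\omega$ for the conditional law of $(C,E,F)$ given $\omega$. We write $\Prob^0$ for the Gaussian law obtained by treating $\omega$ as deterministic and conditioning only on $Cy=p$ and $C^Tx=q$. Under $\Prob^0$ the restriction of $C$ to $x^\perp\times y^\perp$ is standard Gaussian.

Every pure strategy has a positive \emph{gap}. The gaps fall into four classes, each with an intensity $m$:
\[
\begin{array}{c|cccc}
\text{gap}&\ \sqrt k\,x_i\ (i\in S)\ &\ t_j\ (j\notin T)\ &\ \sqrt k\,y_j\ (j\in T)\ &\ s_i\ (i\notin S)\\ \hline
m&h(a)\sqrt{\psi(a)}&h(b)&h(b)\sqrt{\psi(b)}&h(a)
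\end{array}
\]
The first two intensities add up to $\Lambda_X$ and the last two to $\Lambda_Y$. Let $\pi_a$ be the law of $(Z-a)/\sqrt{\psi(a)}$ given $Z>a$. Given a constant $\bar K$ and a sequence $\eta_N\to0$, call $\omega$ \emph{regular} if the following hold.
\begin{itemize}
\item $k/N,\lambda,\mu$ are within $\eta_N$ of $\theta,a,-b$, and $\|p\|,\|q\|\le\bar K\sqrt N$.
\item The empirical laws of the first and third classes are within $\eta_N$ of $\pi_a,\pi_b$ in quadratic Wasserstein distance.
\item In each class, for all $\gamma>0$, the number $n(\gamma)$ of gaps at most $\gamma$ satisfies
\begin{equation}\label{count}
n(\gamma)\le\bar Kk\gamma,\qquad |n(\gamma)-mk\gamma|\le\bar K(k\gamma)^{2/3}+(\eta_N+\bar K\gamma)k\gamma .
\end{equation}
\end{itemize}
The first two conditions express the solution of \cite{BE}, and for square games they follow from \cite{Zhou}.

\begin{lemma}\label{one}
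One has $d\Prob_\omega=\Delta^2d\Prob^0/\E^0\Delta^2$, with $\E^0\Delta^2\ge(k-1)!$. For a suitable $\eta_N\to0$, $\liminf_N\Prob(\omega\text{ is regular})\to1$ as $\bar K\to\infty$. The four sets of gaps, multiplied by $k$, converge to independent Poisson processes on $(0,\infty)$ with the intensities $m$.
\end{lemma}

\begin{proof}
Fix $S,T$. Apply (\ref{KR}) on the product of the two unit spheres to the tangent field $\big((Cy-\lambda\one)_S,(C^Tx-\mu\one)_T\big)$, with $\lambda,\mu,\bar\nu$ defined through $\nu=x^TCy$. At a zero $\bar\nu$ is stationary, so the absolute Jacobian is $\Delta^2$. This gives the formula for $\Prob_\omega$. It also shows that $(x,y,\nu,s_{S^c},t_{T^c})$ has the density
\begin{equation}\label{dens}
(2\pi)^{-\frac{N+M-1}2}e^{-\frac12(\|p\|^2+\|q\|^2-\nu^2)}\,\E^0\Delta^2,\qquad
\E^0\Delta^2=(k-1)!+(k-2)!\,\bar\nu^2(k-\|x\|_1^2)(k-\|y\|_1^2).
\end{equation}
The last term is absent for $k=1$.

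We may assume $|\nu|,\|p\|,\|q\|=O(\sqrt N)$. Choose $n_1,n_2>0$ with $n_1n_2=k$ and $n_2-n_1=\nu$, and put $g=p+n_1x$, $g'=-q+n_2y$. Then $\|g\|^2+\|g'\|^2=\|p\|^2+\|q\|^2-\nu^2+2k$. By Stirling's formula, (\ref{dens}) is at most $N^{O(1)}(n_1n_2)^{k-1}$ times the standard Gaussian density of $(g,g')$. Now freeze $(\lambda,\mu,\nu)$ on cubes of side $N^{-4}$, and let $n_1,n_2$ vary over intervals of that length. This changes the bound by a bounded factor, and $(n_1n_2)^{k-1}$ is the Jacobian of polar coordinates.

Thus, up to a factor $N^{O(1)}$, it suffices to treat standard Gaussian $g,g'$ and numbers $\lambda,\mu$ of the same sign (up to $N^{-4}$) such that
\[
k=\#\{g_i>\lambda\}=\#\{g'_j>-\mu\},\qquad \|(g-\lambda)_+\|\,\|(g'+\mu)_+\|=k+o(1),
\]
with $x\propto(g-\lambda)_+$ and $y\propto(g'+\mu)_+$. Outside an exponentially rare event, the empirical laws of $g,g'$ are within any fixed Wasserstein distance of the Gaussian law. If $\lambda,\mu\ge0$, the first relation bounds $\lambda$ and the second then bounds $\mu$. The other sign is symmetric. In the limit the two relations become (\ref{ab}) for $(\lambda,-\mu)$. This proves the first two conditions.

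Given $S,T,\nu,\|x\|_1,\|y\|_1$, the four classes are independent by (\ref{dens}). The $s_i$ are independent with density $\varphi(\lambda-s)/\Phi(\lambda)$, and similarly for the $t_j$. For independent samples the Poisson limit is classical. So is (\ref{count}): the first bound is Daniels' inequality, and the second follows from the maximal inequality on dyadic intervals.

The vector $\sqrt k\,x_S$ is uniform among the positive vectors with given sum and given sum of squares. We treat it as in \cite{DF}. The mean map of the family of densities proportional to $e^{\beta_1\xi-\beta_2\xi^2}$ on $\xi>0$ is a local diffeomorphism. So $\sqrt k\,x_S$ is an independent sample from a member of this family tending to $\pi_a$, conditioned on both sums being equal to their means. The characteristic function of $(\xi,\xi^2)$ decays uniformly like the inverse square root of the frequency, so the local limit theorem for densities holds uniformly \cite{BR}.

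Consequently each half of the sample has a bounded density with respect to the unconditioned law, which transfers (\ref{count}). Given the coordinates below $\gamma/k$, the sums of the others have the same local limit, which transfers the Poisson limit. The density of $\pi_a$ at zero is $h(a)\sqrt{\psi(a)}$. The vector $y$ is treated in the same way.
\end{proof}

We fix $\bar K$, work with regular $\omega$, and let $\bar K\to\infty$ at the end. Constants $c>0$ and those implied by $\lesssim$ may depend on $\alpha$ and $\bar K$. All estimates are uniform in $\omega$ and $\varrho$.

Lemma \ref{one} has two useful consequences. By (\ref{det}) and Cauchy--Schwarz, $\Prob_\omega(\cdot)\lesssim N\,\Prob^0(\cdot)^{1/2}$, so exponentially rare events remain so. Also, $\Prob_\omega$ is invariant under rotations of $\R^S\cap\{x,\one\}^\perp$ and of $\R^T\cap\{y,\one\}^\perp$, acting on all three matrices. Indeed these rotations fix $\omega$ and $\Delta^2$.

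We now normalize a perturbed equilibrium as
\[
x'=x+r_1u,\qquad y'=y+r_2w,\qquad u\perp x,\quad w\perp y,\quad\|u\|=\|w\|=1,\quad r_1,r_2\ge0 .
\]
When $r_1=o(1)$, a direct computation gives
\begin{equation}\label{conv}
\delta_X=(1+o(1))\,r_1\sqrt{1+(\one\cdot u)^2/\|x\|_1^2},
\end{equation}
and similarly for $\delta_Y$. The first step is to locate all equilibria roughly.

\begin{lemma}\label{rough}
There is a sequence $\eta'_N\to0$ such that, outside an event of vanishing probability, if $\omega$ is regular then every equilibrium is \emph{admissible}, meaning that
\[
r_1+r_2+\varepsilon/r_1+\varepsilon/r_2+d/N<\eta'_N .
\]
\end{lemma}

\begin{proof}
We may assume $\|C\|,\|E\|,\|F\|\lesssim\sqrt N$. In the first two steps $x',y'$ are scaled to unit length.

\emph{Sparse equilibria.} The unit vectors with $\ell^1$ norm at most $\sqrt j$ form a set of width $O(\gamma_j)$, where $\gamma_j^2=j\log(N/j)$ and $j\le cN$ \cite{PV}. Apply (\ref{gordon}) with $\gamma=\gamma_j$. In the first inequality let $\mathcal Z$ consist of the normalized indicators of sets of size $K'j$, with $K'$ a large constant. With probability tending to one, for all $j\le cN$ and all $x',y'$ with $\ell^1$ norms at most $\sqrt j$,
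\[
\max_i(Ay')_i\gtrsim\gamma_j/\sqrt j,\qquad -\min_l(B^Tx')_l\gtrsim\gamma_j/\sqrt j,\qquad |x'^T(E-F)y'|\lesssim\gamma_j .
\]
At an equilibrium $\lambda'\|x'\|_1-\mu'\|y'\|_1=\varepsilon x'^T(E-F)y'$. If $j=\lceil\max(\|x'\|_1,\|y'\|_1)^2\rceil\le cN$, this gives $\gamma_j\lesssim\varepsilon\gamma_j$, which is impossible. By symmetry we may therefore assume $\|x'\|_1\gtrsim\sqrt N$. Then $|\lambda'|\lesssim1$ and $\|s'\|\lesssim\sqrt N$.

\emph{The angles tend to zero.} Evaluate each of $x^TAy'$ and $x'^TBy$ by both sets of equilibrium conditions, and use $\lambda'\|x'\|_1-\mu'\|y'\|_1=O(\varepsilon\sqrt N)$. This yields
\[
\frac{\|x'\|_1}{\|x\|_1}(x\cdot s'+t\cdot y')+\frac{\|y'\|_1}{\|y\|_1}(y\cdot t'+s\cdot x')=O(\varepsilon\sqrt N).
\]
Hence $x\cdot s'+t\cdot y'=o(\sqrt N)$. Separating the small gaps by means of (\ref{count}), we get $\|s'_S\|_1=o(N)$ and $\|y'_{T^c}\|_1=o(\sqrt N)$, at deterministic rates. Suppose that $y'=y\cos\phi+w\sin\phi$ with $\sin\phi\ge\zeta$, for a fixed $\zeta>0$. Then $w$ belongs to
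\[
\mathcal W=\{w\perp y:\ \|w\|=1,\ w\ge-y/\zeta,\ \|w_{T^c}\|_1\le o(\sqrt N)\}.
\]
Let $\mathcal Z$ be the set of unit vectors in $\R^S\cap\{x,\one\}^\perp$ with entries at most $K'/\sqrt k$ in modulus. By (\ref{nash}), $z^TCw=o(\sqrt N)$ uniformly on $\mathcal Z$.

Clipping and projecting a Gaussian vector shows that $\wid(\mathcal Z)/\sqrt k$ is arbitrarily close to $1$ for large $K'$ and $N$. On the other hand, at least half of the $j\in T$ have $y_j\le\sqrt{2/k}$. For these, $\sqrt k\,w_j\ge-\sqrt2/\zeta$ on $\mathcal W$, while a positive fraction of them have $g_j\le-1-\sqrt2/\zeta$. Thus $\|g_T-\sqrt k\,w_T\|^2\ge c_\zeta k$ on $\mathcal W$ with high probability. Expanding the square gives $\wid(\mathcal W)\le(1-c_\zeta/3)\sqrt k$. By (\ref{gordon}) under $\Prob^0$, the existence of $w$ is exponentially unlikely.

So $\|y'-y\|=o(1)$. Then $\|y'\|_1\gtrsim\sqrt N$, and the symmetric argument gives $\|x'-x\|=o(1)$. It follows that $\lambda'-\lambda$ and $\mu'-\mu$ are $o(1)$, and that $\|s'-s\|+\|t'-t\|=o(\sqrt N)$. With (\ref{count}) this gives $d=o(N)$.

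\emph{The response is much larger than $\varepsilon$.} Fix a small $\gamma>0$. Under $\Prob^0$ the block $C_{ST}$ differs from a standard Gaussian matrix by rank at most two. By the quarter-circle law and its concentration \cite{GZ}, it has at least $c\gamma N$ singular values below $\gamma\sqrt N$, outside an exponentially rare event. In the span of the corresponding left singular vectors, let $\mathcal L$ be the subspace of those $z$ that are supported on $S\cap S'$, are orthogonal to $\one$, and satisfy $(C^Tz)_{T'\setminus T}=0$. Its dimension is at least $c\gamma N-d-1$. For unit $z\in\mathcal L$,
\[
\varepsilon|z^TEy|=r_2|z^TAw|\le r_2(\gamma\sqrt N+\varepsilon\|E\|).
\]
Given $C$, the vector $Ey$ is standard Gaussian, and there are only $e^{o(N)}$ choices of $S',T'$. So with high probability its projection on every such $\mathcal L$ has norm $\gtrsim\sqrt{\gamma N}$. Hence $\varepsilon/r_2\lesssim\sqrt\gamma+o(1)$. The same holds for $r_1$, and $\gamma$ is arbitrary.
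\end{proof}

\medskip
We now come to the comparison with a product measure. For $R_1,R_2>0$ attach to the rows and columns the signed gaps
\[
z_i=\sqrt k\,x_i/R_1-s_i/R_2,\qquad z_j=\sqrt k\,y_j/R_2-t_j/R_1 .
\]
Let $\tilde z=z+g$, with $g$ standard Gaussian in $\R^{N+M}$. A \emph{flip} is an index at which $z$ and $\tilde z$ differ in sign. Let $d_1$ count the flips in the first two classes and $d_2$ those in the last two. Put
\[
\tilde x_i=R_1(\tilde z_i)_+/\sqrt k,\qquad\tilde y_j=R_2(\tilde z_j)_+/\sqrt k,\qquad x'=\tilde x/(x\cdot\tilde x),\qquad y'=\tilde y/(y\cdot\tilde y).
\]
These $x',y'$ have supports of equal size exactly when $d_1=d_2$. Define
\begin{gather*}
\Theta=k\varepsilon^2(R_1^{-2}+R_2^{-2}),\qquad L=kR_1+kR_2+\Theta,\\
W=\sum_{\rm flips}|z\tilde z|,\qquad Q=\sum_{\rm flips}(1+g^2)+\frac1k\Big(\sum_{i\in S}g_i\Big)^2+\frac1k\Big(\sum_{j\in T}g_j\Big)^2 .
\end{gather*}
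For a set $\mathcal E$ of pairs, let $\mathcal E_R$ be the event that $(x',y')$ is admissible, belongs to $\mathcal E$, and satisfies
\begin{equation}\label{window}
|\log(r_l/R_l)|\le k^{-1/2}\ \ (l=1,2),\qquad 0\le x\cdot\tilde x-1\le R_1/\sqrt k,\qquad 0\le y\cdot\tilde y-1\le R_2/\sqrt k .
\end{equation}
This event is empty unless $L=o(N)$, and we consider only such $R_1,R_2$.

\begin{lemma}\label{master}
Let $\varrho<1$. There is $c>0$ such that for every $\eta>0$, all large $N$ and every $\mathcal E$,
\begin{equation}\label{bound}
\E_\omega\#\{\text{admissible equilibria in }\mathcal E\}\lesssim_\eta
\iint\Theta^{-1/2}\,\E_g\big[e^{\eta(L+Q)}\,U;\ \mathcal E_R\big]\frac{dR_1\,dR_2}{R_1R_2},
\end{equation}
where $U=1_{\{d_1=d_2\}}\exp(-c(W-\Theta)^2/\Theta)$.
\end{lemma}

No power of $N$ appears in (\ref{bound}). This is what allows us to reach the threshold.

\begin{proof}
\emph{Step 1: the integral.} Fix $S',T'$, and put $I=S\cup S'$ and $J=T\cup T'$. Apply (\ref{KR}) under $\Prob^0$ to the equations $(Ay')_{S'}=\lambda'\one$ and $(B^Tx')_{T'}=\mu'\one$. The unknowns are $\lambda',\mu'$ and the points $x',y'$ of the slices $x\cdot x'=1$ in $\R^{S'}$ and $y\cdot y'=1$ in $\R^{T'}$. By Lemma \ref{one}, these supports contribute at most
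\begin{equation}\label{int}
\int\mathsf p(p',q')\,\frac{\E'\big[\Delta^2|\mathcal J_1\mathcal J_2|\big]}{(k-1)!}\,dx'\,dy'\,d\lambda'\,d\mu'\,ds'\,dt' .
\end{equation}
Here $(x',y')$ runs over the admissible points of $\mathcal E$, and $s',t'$ over positive vectors off $S',T'$. The function $\mathsf p$ is the density of $(Ay',B^Tx')$ under $\Prob^0$, evaluated at (\ref{nash}). Its existence is checked below. The expectation $\E'$ is $\E^0$ conditioned on this value. Finally $\mathcal J_1$ is the determinant of $(\dot y,\dot\lambda)\mapsto(A\dot y-\dot\lambda\one)_{S'}$ on $(\R^{T'}\cap y^\perp)\times\R$, and $\mathcal J_2$ is its counterpart for $B^T$.

For $l=1,2$ insert $1=\frac12\sqrt k\int dR_l/R_l$, the integral being over the window in (\ref{window}). Next put $\tilde x=(1+\gamma)x'$ and average over $0\le\gamma\le R_1/\sqrt k$. The Jacobian of $(\gamma,x')\mapsto\tilde x$ is at least $1$, so $dx'$ is replaced by at most $(\sqrt k/R_1)\,d\tilde x$. Do the same for $y'$. Define $g$ on $I$ and $J$ through
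\[
\tilde z_i=\sqrt k\,\tilde x_i/R_1-s'_i/R_2,\qquad \tilde z_j=\sqrt k\,\tilde y_j/R_2-t'_j/R_1 .
\]
Complementarity then gives the exact identity
\begin{equation}\label{square}
\frac{k\|\tilde x-x\|^2}{R_1^2}+\frac{\|(s'-s)_I\|^2}{R_2^2}+\frac{k\|\tilde y-y\|^2}{R_2^2}+\frac{\|(t'-t)_J\|^2}{R_1^2}=\|g_I\|^2+\|g_J\|^2-2W .
\end{equation}
Also
\[
\Gamma:=x\cdot s'+s\cdot x'+y\cdot t'+t\cdot y'=(1+o(1))R_1R_2W/\sqrt k .
\]
We have $(1+\gamma)r_1u=\tilde x-x-\gamma x$. Moreover $\sqrt k(\tilde x_i-x_i)/R_1$ equals $g_i$ on $S\cap S'$ and is at most $|g_i|$ in modulus at a flip. Therefore
\begin{equation}\label{Q}
d+(\one\cdot u)^2+k\|u_{S\triangle S'}\|^2+\|(s'-s)_I\|^2/R_2^2\lesssim1+Q,
\end{equation}
and likewise for the columns.

\emph{Step 2: four special coordinates.} Let $\mathcal U=\operatorname{span}(x,u)$ and $\mathcal V=\operatorname{span}(y,w)$. Split $(Ay',B^Tx')$ into its components in $\mathcal U^\perp$, in $\mathcal V^\perp$, and in $\mathcal U\oplus\mathcal V$. These depend on orthogonal blocks of the matrices, so they are independent under $\Prob^0$.

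Put $\beta_1=r_1(\one\cdot u)/\|x\|_1$ and $\beta_2=r_2(\one\cdot w)/\|y\|_1$. Both are $o(1)$. On $\mathcal U\oplus\mathcal V$ use the coordinates
\begin{align*}
Z_1&=x\cdot p'-q\cdot y'&&=\varepsilon x^TEy',\\
Z_2&=y\cdot q'-p\cdot x'&&=\varepsilon x'^TFy,\\
Z_3&=r_1u\cdot(p'-p)-r_2w\cdot(q'-q)-\beta_1Z_1+\beta_2Z_2&&=\varepsilon(r_1u-\beta_1x)^TEy'-\varepsilon x'^TF(r_2w-\beta_2y),\\
Z_4&=r_1u\cdot(p'-p)&&=r_1r_2u^TCw+\varepsilon r_1u^TEy' .
\end{align*}
The right-hand column expresses them as random variables under $\Prob^0$. The first three span the same space as $x^TEy'$, $x'^TFy$ and $x'^T(E-F)y'$, so they are non-degenerate for $\varrho<1$. The change of coordinates has Jacobian $r_1r_2$. Given $E,F$, the variable $Z_4$ has standard deviation $r_1r_2$. Hence this factor of $\mathsf p$ is at most the density of $(Z_1,Z_2,Z_3)$.

Write $\kappa=\lambda'-\lambda$ and $\tilde\kappa=\mu'-\mu$. At the point (\ref{nash}),
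\begin{equation}\label{kappa}
\begin{aligned}
\kappa\|x\|_1&=Z_1+\nu\beta_2+x\cdot s'+t\cdot y',\qquad
\tilde\kappa\|y\|_1=Z_2+\nu\beta_1-y\cdot t'-s\cdot x',\\
Z_3&=(1+\beta_1)(x\cdot s'+t\cdot y')+(1+\beta_2)(y\cdot t'+s\cdot x')=(1+o(1))\Gamma .
\end{aligned}
\end{equation}
Thus $Z_3$ does not depend on $\lambda',\mu'$. The integral over $\lambda',\mu'$ becomes $1/(\|x\|_1\|y\|_1)\lesssim1/k$ times an average over the law of $(Z_1,Z_2)$ given $Z_3$. Parametrize that law by a standard Gaussian $\mathbf n\in\R^2$, and put
\[
\Xi=1+L+Q+W^2/\Theta+\|\mathbf n\|^2 .
\]
Expanding $Z_3$ in the orthonormal bases $x,u$ and $y,w$ gives
\[
\operatorname{Var}Z_3=(1+\chi)\,\varepsilon^2(R_1^2+R_2^2),\qquad -o(1)\le\chi\le o(1)+O\big(((\one\cdot u)^2+(\one\cdot w)^2)/N\big).
\]
So $\chi$ is bounded, and $|\chi|\Theta=o(\Xi)$ by (\ref{Q}), because $\Theta=o(N)$. After changing $\chi$ by $o(1)$, the density of $Z_3$ is at most a constant times
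\begin{equation}\label{central}
\frac{\sqrt k}{R_1R_2\sqrt\Theta}\exp\Big(-\frac{W^2}{2(1+\chi)\Theta}\Big).
\end{equation}
Furthermore $|Z_1|+|Z_2|\lesssim\varepsilon\sqrt\Xi$. With (\ref{Q}) and (\ref{kappa}) this gives
\begin{equation}\label{small}
N\kappa^2/r_2^2+N\tilde\kappa^2/r_1^2\lesssim\Xi,\qquad \Gamma^2/(r_1r_2)^2\lesssim W^2/k=o(\Xi).
\end{equation}

\emph{Step 3: the other coordinates.} The component of $Ay'-p$ in $\mathcal U^\perp$ is centred and isotropic with variance $\sigma^2=r_2^2+\varepsilon^2(1+r_2^2)$. At (\ref{nash}) we have $p'-p=\kappa\one-(s'-s)$. The variables $s'_i$ with $i\notin I$ occur nowhere else in (\ref{int}), and they integrate to $\prod_{i\notin I}\Phi((s_i+\kappa)/\sigma)$. By concavity of $\log\Phi$ and (\ref{count}), the logarithm of this product exceeds that of $\prod_{i\notin I}\Phi(s_i/R_2)$ by at most
\[
O(kR_2)\big(o(1)+|\kappa|/r_2\big)\le o(L)+O\big(\sqrt{R_2L\,\Xi}\big)=o(\Xi).
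\]
The latter product is the probability under $\E_g$ that no row outside $I$ flips.

Inside $I$ put $e=(s'-s)_I$, which is supported on the flips. Its projection on $\mathcal U$ has norm at most $2\Gamma/r_1$. So the squared norm of the projection of $\kappa\one_I-e$ on $\mathcal U^\perp$ is at least
\[
\|e\|^2-4\Gamma^2/r_1^2-2|\kappa|\big(\sqrt d\,\|e\|+2\sqrt N\,\Gamma/r_1\big)=\|e\|^2-o(r_2^2\,\Xi),
\]
by (\ref{Q}), (\ref{small}) and $d=o(N)$. For the normalization, $\varepsilon=o(r_2)$ and (\ref{window}) give
\[
\sigma^{2-|I|}=r_2^{2-|I|}e^{-k\varepsilon^2/2R_2^2+o(\Xi)},\qquad
(R_2/r_2)^k\asymp e^{k/2-kr_2^2/2R_2^2},\qquad (R_2/r_2)^{|I|-2-k}=e^{o(\Xi)} .
\]
By (\ref{window}) also $k\|\tilde y-y\|^2/R_2^2\le kr_2^2/R_2^2+1+o(L)$. Hence the density on $\R^I\cap\mathcal U^\perp$ is at most a constant times
\begin{equation}\label{bulk}
(2\pi)^{-|I|/2}R_2^{2-|I|}\exp\Big(\frac k2-\frac{k\varepsilon^2+k\|\tilde y-y\|^2+\|(s'-s)_I\|^2}{2R_2^2}+o(\Xi)\Big).
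\end{equation}
The columns give the symmetric expression.

\emph{Step 4: the determinants.} We claim that
\begin{equation}\label{dets}
\E'\big[\Delta^2|\mathcal J_1\mathcal J_2|\big]/(k-1)!\lesssim\Xi^{O(1)}e^{o(\Xi)}\,(k'-1)!/k .
\end{equation}
The reason is that $u$ and $w$ are almost null vectors of all three matrices. In this step every matrix is restricted to $I\times J$, so only the conditioning on $p'_I,q'_J$ matters. Write $\xi\prec\xi_0$ if every $L^j$ norm of $\xi$ under $\E'$, $j<\infty$, is $\lesssim_j\Xi^{O(1)}\xi_0$.

Since $W\le Q$, we have $|Z_4|=|\kappa r_1(\one\cdot u)+x\cdot s'+s\cdot x'|\lesssim r_1r_2\Xi/\sqrt N$. Also $\|(p'-p)_I\|\lesssim r_2\sqrt\Xi$ and $\|(q'-q)_J\|\lesssim r_1\sqrt\Xi$. Together with Step 2, these bounds show that the conditioning data have norm $O(\Xi)$ after standardization. Conditioning therefore shifts the mean of $(C,E,F)$ by $O(\Xi)$ in Frobenius norm, and it reduces the covariance. Consequently $\|C\|,\|E\|,\|F\|\prec\sqrt N$, and any fixed unit matrix element of $E$ or $F$ is $\prec1$.

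Now use $r_2Cw=(p'-p)_I-\varepsilon Ey'$, its counterpart for $C^Tu$, the formula for $Z_4$, and $\varepsilon/r_l\lesssim\sqrt{\Xi/N}$. For each $\mathsf A\in\{C,A,B\}$ we obtain
\begin{equation}\label{null}
\|\mathsf A\|\prec\sqrt N,\qquad\|\mathsf Aw\|+\|\mathsf A^Tu\|\prec1,\qquad|u^T\mathsf Aw|\prec N^{-1/2}.
\end{equation}
Since $|\one\cdot u|\prec1$, these bounds persist for $\mathsf A-\one\xi^T\mathsf A/\|\xi\|_1$ with $\xi=x$ or $x'$, and for the transposed construction. They also persist if $u,w$ are changed by vectors of norm $\prec N^{-1/2}$.

The determinant $\Delta$ is that of the form $C-\one x^TC/\|x\|_1$ on $(\R^S\cap x^\perp)\times(\R^T\cap y^\perp)$. Eliminating $\dot\lambda$ shows that $|\mathcal J_1|$ equals $\|x'\|_1/\|x'\|\le\sqrt N$ times the absolute determinant of $A-\one x'^TA/\|x'\|_1$ on $(\R^{S'}\cap x'^\perp)\times(\R^{T'}\cap y^\perp)$. The case of $\mathcal J_2$ is symmetric.

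Each row space $\mathcal X$ occurring here meets $\mathcal U^\perp$ in a hyperplane $\mathcal X_0$ of $\mathcal X$, for almost every $x'$. A unit normal of $\mathcal X_0$ in $\mathcal X$ lies within $2\operatorname{dist}(u,\mathcal X)$ of $u$, and
\[
\operatorname{dist}(u,\mathcal X)\lesssim\|u_{S\triangle S'}\|+r_1\prec N^{-1/2}.
\]
The same holds for the column spaces $\mathcal Y\supset\mathcal Y_0$. The conditioning does not involve the block $\mathcal X_0\times\mathcal Y_0$. Given all other entries, each of our three forms is therefore a bordered matrix as in (\ref{det}), up to a scalar $\sqrt{1+\varepsilon^2}$ for $A$ and $B$. By (\ref{null}) it has $\beta,\|\mathbf e\|,\|\mathbf c\|\prec1$ and $|f|\prec N^{-1/2}$. Hence
\[
\|\Delta\|_{L^4}\lesssim\Xi^{O(1)}\sqrt{(k-1)!/N},\qquad
\|\mathcal J_l\|_{L^4}\lesssim\Xi^{O(1)}(1+\varepsilon^2)^{k'/2}\sqrt{(k'-1)!}\,.
\]
H\"older's inequality and $k'\varepsilon^2=o(\Theta)$ give (\ref{dets}).

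\emph{Step 5: collecting the factors.} We have $d\tilde x\,ds'_{S\setminus S'}=(R_1/\sqrt k)^{k'}R_2^{|I|-k'}dg_I$, and similarly for the columns. By (\ref{square}), the two factors (\ref{bulk}) produce the standard Gaussian density of $(g_I,g_J)$ times $e^{W-\Theta/2}$. The remaining prefactor is
\[
k\cdot\frac1k\cdot\frac{\sqrt k}{R_1R_2\sqrt\Theta}\cdot R_1R_2\,k^{1-k'}e^k\cdot\frac{(k'-1)!}k\ \lesssim\ \Theta^{-1/2}e^{O(d^2/k)} .
\]
Its five terms come from the windows, the integral over $\lambda',\mu'$, (\ref{central}), the volume elements with (\ref{bulk}), and (\ref{dets}). The inequality is Stirling's formula, and $d^2/k=o(\Xi)$. The remaining exponent is
\[
W-\frac\Theta2-\frac{W^2}{2(1+\chi)\Theta}=\frac{\chi\Theta}2-\frac{(W-(1+\chi)\Theta)^2}{2(1+\chi)\Theta}\le o(\Xi)-2c\,\frac{(W-\Theta)^2}\Theta .
\]
Finally $\Xi^{O(1)}e^{o(\Xi)}\lesssim_\eta e^{\eta\Xi/3}$ and $W^2/\Theta\le2\Theta+2(W-\Theta)^2/\Theta$. We may assume that $\eta$ is small. Averaging over $\mathbf n$ and summing over $S',T'$ with $|S'|=|T'|$ gives (\ref{bound}).
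\end{proof}

The right-hand side of (\ref{bound}) involves only sums of independent variables. The amplitudes $K_X,K_Y$ arise from the two constraints $d_1=d_2$ and $W\approx\Theta$.

\begin{lemma}\label{ld}
One has $\E_ge^{Q/16}\lesssim e^{O(L)}$. For each small $\zeta>0$ and large $N$ there is an event $\mathcal T$ with $\E_g[U;\mathcal T^c]\lesssim_\zeta e^{-c_\zeta L}$ on which the following hold. We have $L\ge1$, $Q\lesssim L\lesssim k\varepsilon^{2/3}$, and
\[
R_1=(1+O(\zeta))K_X\varepsilon^{2/3},\qquad R_2=(1+O(\zeta))K_Y\varepsilon^{2/3}.
\]
Moreover a class of intensity $m$ has $(1+O(\zeta))\,mkR/\sqrt{2\pi}$ flips, where $R=R_1$ for the first two classes and $R=R_2$ for the last two.
\end{lemma}

\begin{proof}
An index flips with probability $H(|z|)$, and $\E[e^{(1+g^2)/4};\text{flip}]\lesssim e^{-z^2/4}$. By (\ref{count}), $\sum e^{-z^2/4}\lesssim L$. Independence and H\"older's inequality give the first claim. Let $\Sigma$ be $W$ or the number of flips in a class. The same bound gives $\log\E e^{\gamma(\Sigma-\E\Sigma)}\lesssim\gamma^2L$ for $|\gamma|\le1/8$. So $|\Sigma-\E\Sigma|\le\zeta L$ outside probability $2e^{-c\zeta^2L}$.

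The means follow from (\ref{count}) by partial integration, using
\[
\int_0^\infty H(z)\,dz=\frac1{\sqrt{2\pi}},\qquad\int_0^\infty z\,\E(Z-z)_+\,dz=\frac1{3\sqrt{2\pi}} .
\]
A class contributes $mkR/\sqrt{2\pi}$ to the mean number of flips and one third of this to $\E W$, with errors $O(L^{2/3})+o(L)$.

If $L$ is below a large constant $L_0(\zeta)$, take $\mathcal T=\emptyset$. Otherwise let $\mathcal T$ be the event that these five sums are within $\zeta L$ of their means, that $Q$ is at most a large constant times $L$, that $d_1=d_2$, and that $|W-\Theta|\le\zeta L$. The bound on $\E_g[U;\mathcal T^c]$ follows because $\Theta\le L$. On $\mathcal T$,
\[
k\Lambda_XR_1=k\Lambda_YR_2+O(\zeta L),\qquad
k\varepsilon^2(R_1^{-2}+R_2^{-2})=\frac{k(\Lambda_XR_1+\Lambda_YR_2)}{3\sqrt{2\pi}}+O(\zeta L).
\]
For small $\zeta$ these relations force $kR_1\asymp kR_2\asymp\Theta\asymp L$. Since $\Lambda_X/\Lambda_Y=\sqrt{\psi(a)}$, solving them gives the stated values.
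\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first prove the assertions about all equilibria. For these it is enough to take $\varrho_N<1$. Indeed, for fixed $N$ the zero-sum game $A$ almost surely has a unique, non-degenerate equilibrium. It persists, with the same supports, and moves continuously when $F=\varrho E+\sqrt{1-\varrho^2}E'$ and $\varrho$ is near $1$. So we may let $\varrho_N\uparrow1$ sufficiently fast. By Lemma \ref{rough} we need only count admissible equilibria.

\emph{Above the threshold.} Let $\mathcal E$ be the set of pairs for which one of the four ratios in (c) differs from its limit by more than a fixed amount, or for which $|\one\cdot u|/\sqrt N$ exceeds that amount. By (\ref{conv}), (\ref{Q}) and Lemma \ref{ld}, $\mathcal E_R$ is disjoint from $\mathcal T$ when $\zeta$ is small. Apply Cauchy--Schwarz in (\ref{bound}), with $\eta$ small compared with $c_\zeta$. Since $\Theta(kR_1)^2\ge k^3\varepsilon^2$, we have $\Theta^{-1/2}\lesssim L/\tau_N$. With $R_l=\varepsilon^{2/3}\xi_l$, the expected number of admissible equilibria in $\mathcal E$ is at most a constant times
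\begin{equation}\label{final}
\frac1{\tau_N}\iint Le^{-cL}\,\frac{d\xi_1\,d\xi_2}{\xi_1\xi_2},\qquad L=k\varepsilon^{2/3}(\xi_1+\xi_2+\xi_1^{-2}+\xi_2^{-2}).
\end{equation}
This tends to zero, because $k\varepsilon^{2/3}\asymp\tau_N^{2/3}\to\infty$. Part (c) follows.

The same argument shows that the displacement is spread out. On $\mathcal E_R$ we have $\|u_{I'}\|\lesssim(1+\|g_{I'}\|)/\sqrt k$ for every set $I'$ of rows. The event that some $I'$ of size $o(N)$ has $\|g_{I'}\|^2\ge\zeta k$ has probability at most $e^{-c_\zeta N}\le e^{-L}$. Hence in case (c), for every sequence $\gamma_N\to0$, in probability,
\begin{equation}\label{deloc}
\max_{|I'|\le\gamma_NN}\|u_{I'}\|\to0,\qquad \one\cdot u/\sqrt N\to0 .
\end{equation}

\emph{At the threshold.} If $\tau_N$ is bounded, $\mathcal T$ is empty for large $L$. So $\E_gU\lesssim e^{-cL}$ for all $R_1,R_2$. In case (b) the integrand of (\ref{bound}) is therefore dominated by that of (\ref{final}), and large $L$ contributes little. For bounded $L$, large $d\le Q$ contributes little, by the exponential moment of $Q$. This proves the tightness in (b).

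\emph{Below the threshold.} If $d\ge1$ and $d_1=d_2$, there is a flip in each of the two groups of classes. For a single index,
\[
\Prob(\text{flip})\le\varphi(z)/|z|,\qquad\E\big[e^{-cz^2\tilde z^2/2\Theta};\text{flip}\big]\lesssim\sqrt\Theta\,\varphi(z)/|z| .
\]
By (\ref{count}) the $j$th smallest $|z|$ in a class is at least $j/(\bar KkR)$. So the sum of $\varphi(z)/|z|\lesssim z^{-2}$ over the class is $O((kR)^2)$. Use $U\le1$ if $\Theta\ge1$, and $U\lesssim e^{-cW^2/2\Theta}$ if $\Theta\le1$. In both cases
\[
\E_g[U;d\ge1]\lesssim\Theta(kR_1)^2(kR_2)^2\lesssim\tau_N^2L^2 .
\]
H\"older's inequality gives
\[
\E_g[e^{\eta Q}U;d\ge1]\le(\E_ge^{8\eta Q})^{1/8}\,(\E_gU)^{1/8}\,\E_g[U;d\ge1]^{3/4}.
\]
For $\mathcal E=\{d\ge1\}$ the integrand of (\ref{bound}) is thus at most a constant times
\[
\Theta^{1/4}(kR_1\,kR_2)^{3/2}e^{-cL}\lesssim\sqrt{\tau_NL}\,(kR_1)(kR_2)\,e^{-cL}.
\]
The integral is $O(\sqrt{\tau_N})$. In case (a), with high probability, every equilibrium therefore has supports $S,T$. One exists by \cite{Nash}, and it is unique by non-degeneracy.

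\emph{The linear response.} Let $\tau_N$ be bounded and $\varrho$ arbitrary. Let $x'=x+r_1u$ and $y'=y+r_2w$ now solve the linear equations on the supports $S,T$, without regard to signs. We show that, given a regular $\omega$,
\begin{equation}\label{lin}
(k\varepsilon^2/r_1^2,\ k\varepsilon^2/r_2^2)\to(V_1,V_2)\ \text{in law},\qquad(|\one\cdot u|+|\one\cdot w|)/\sqrt N\to0\ \text{in probability}.
\end{equation}

Put $\ell=k-1$. Let $G_*$ be an $\ell\times\ell$ standard Gaussian matrix reweighted by its squared determinant, and let $g,g'$ be independent standard Gaussian vectors. At points of norms $n_1,n_2$, the pair $(G_*^{-T}g',G_*^{-1}g)$ has density
\[
\frac{(2\pi)^{-\ell}}{\ell!}\,\E\Big[(\det G)^4e^{-\frac12n_1^2\|G^Te_1\|^2-\frac12n_2^2\|Ge_1\|^2}\Big].
\]
The exponential changes the variance of the corner $f$ to $(1+n_1^2+n_2^2)^{-1}$. It changes the variance in the rest of the first row to $(1+n_1^2)^{-1}$, and in the rest $\mathbf c$ of the first column to $(1+n_2^2)^{-1}$. Rotate $\mathbf c$ to a coordinate axis. The determinant is then the volume spanned by the last $\ell-2$ rows, times a centred Gaussian of conditional variance $f^2+\|\mathbf c\|^2/(1+n_1^2)$. So the density equals
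\[
\frac{(\ell+1)(\ell-1)!}{2(2\pi)^\ell}\;
\frac{\E\big(f^2+\|\mathbf c\|^2/(1+n_1^2)\big)^2}{[(1+n_1^2)(1+n_2^2)]^{(\ell-1)/2}\,(1+n_1^2+n_2^2)^{1/2}} .
\]
For $n_l^2=\ell/v_l$, the expectation is asymptotic to $(v_1v_2/\ell)^2(1+2/v+3/v^2)$. Polar coordinates and Stirling's formula show that the density of $(v_1,v_2)$ converges pointwise to (\ref{V}). Scheff\'e's lemma gives convergence in law.

Under $\Prob^0$, $D$ is a standard Gaussian matrix plus a rank-one matrix of norm $O(\sqrt N)$. Take the first basis vector $e_1$ along the projection of $\one_S$ on $x^\perp$. Then only the first row of $D$ has a mean. If $O$ is an independent uniform rotation, the rows of $DO$ are independent and isotropic. The weight $\Delta^2$ is the squared length of the first row times a function of its direction and of the other rows. So under $\Prob_\omega$ we may write
\[
DO=\operatorname{diag}(\xi,1,\dots,1)\,G_* ,
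\]
where $\xi$ and $1/\xi$ are tight. The law of $G_*$ is invariant under rotations on both sides. Hence $\|G_*^{-1}e_1\|$ is tight, and $G_*^{-T}g'$ has a uniform direction. It follows that replacing $G_*$ by $D$ does not change the limit just found, and that $D^{-T}g'$ is asymptotically orthogonal to $e_1$. By symmetry the corresponding statement holds for $D^{-1}g$. Also $\|D^{-1}\|/\sqrt N$ is tight, because $\|D^{-1}g\|\ge\|D^{-1}\||Z|$ for a standard Gaussian $Z$ independent of $D$.

With $\Pi=\mathrm{Id}-\one x^T/\|x\|_1$ on $\R^S$, the equation for $y'$ reads
\[
(D+\varepsilon\Pi E)\,r_2w=-\varepsilon\Pi Ey .
\]
Here $\varepsilon\|D^{-1}\|\|\Pi E\|\to0$ in probability. Moreover $\Pi Ey$ is the projection $g$ of $(Ey)_S$ on $x^\perp$, plus a tight multiple of $e_1$. The equation for $x'$ is of the same form, with $D^T$ and the projection $g'$ of $(F^Tx)_T$ on $y^\perp$. The vectors $g,g'$ are independent for every $\varrho$. This proves (\ref{lin}), and with (\ref{conv}) it completes (a).

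\emph{The survival probability.} In case (b), $kr_1$ and $kr_2$ converge jointly in law to $\tau\theta^{3/2}V_1^{-1/2}$ and $\tau\theta^{3/2}V_2^{-1/2}$. They are asymptotically independent of $\omega$. It remains to test the signs.

Given $\omega$ and the $S\times T$ blocks, the inactive rows pass their tests independently, with probabilities $\Phi((s_i+\kappa)/\sigma)$. Here $\sigma/r_2\to1$, and $\kappa/r_2\to0$ by (\ref{kappa}) and (\ref{lin}). The inactive columns behave in the same way, independently of the rows.

Given $r_1,r_2,\one\cdot u,\one\cdot w$, rotation invariance shows that the components of $u$ and $w$ orthogonal to $\{x,\one\}$ and $\{y,\one\}$ are independent and uniform on spheres. Their radii tend to $1$. So finitely many of the $\sqrt k\,u_i$ and $\sqrt k\,w_j$ are asymptotically independent standard Gaussians. Gaps larger than $K'/k$ matter with a probability that vanishes as $K'\to\infty$, by (\ref{count}) and Gaussian tails.

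The survival probability is therefore $\E\prod\Phi(\text{gap}/r)+o(1)$, with $r=r_1$ in the first two classes and $r=r_2$ in the last two. By the Poisson limit of Lemma \ref{one}, a class contributes the factor $\exp(-mkr\int_0^\infty H)$. This is (\ref{surv}).
\end{proof}

\medskip
We next follow the optimal strategy as the noise strength varies, and restrict ourselves to zero-sum noise. Let $x^*(\varepsilon)$ be the optimal probability vector of $X$ in the game $C+\varepsilon E$, for real $\varepsilon$. Above the threshold its path has a Gaussian scaling limit.

\begin{theorem}\label{fbm}
Let $M/N\to\alpha\in(0,\infty)$, $\varepsilon\to0$ and $\varepsilon N^{3/2}\to\infty$. Choose $i$ uniformly from $S$. Then the finite-dimensional distributions of
\[
t\mapsto\frac{\sqrt k\,\big(x_i^*(t\varepsilon)-x_i^*(0)\big)}{K_X\,\varepsilon^{2/3}\,\|x^*(0)\|},\qquad t\in\R,
\]
converge to those of fractional Brownian motion of Hurst index $2/3$. This is the centred Gaussian process with covariance $\frac12(|t|^{4/3}+|t'|^{4/3}-|t-t'|^{4/3})$.
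\end{theorem}

\begin{proof}
Fix finitely many times, and let $\xi^t\in\R^N$ be the vector of the displayed quantities. Up to positive scalars, the pair $(C+t\varepsilon E,\,C+t'\varepsilon E)$ has the law of $(C,C+\varepsilon'E)$, where
\[
\varepsilon'=|\tan(\arctan t\varepsilon-\arctan t'\varepsilon)|\sim|t-t'|\varepsilon .
\]
Theorem \ref{main}(c) gives $\|\xi^t-\xi^{t'}\|^2/k\to|t-t'|^{4/3}$. So $\xi^t\cdot\xi^{t'}/k$ converges to the stated covariance.

By (\ref{deloc}) the entries outside $S$ are negligible, and the squares $(\xi_i^t)^2$ are uniformly integrable under the uniform law on $S$. Also the averages over $S$ of $\xi_i^t$ and of $\sqrt k\,x_i\xi_i^t$ tend to zero. The empirical law of $\sqrt k\,x_i$ tends, with its second moment, to the non-degenerate law $\pi_a$.

Complete $i$ to a uniform sample $I'\subset S$ of size $n=\lfloor\varepsilon^{-1/3}\rfloor$. By the law of large numbers, the averages over $I'$ of the pairwise products of $1$, $\sqrt k\,x_l$ and the $\xi_l^t$ have the same limits as the averages over $S$. Let $O$ be a uniform rotation of $\R^{I'}\cap\{\one,x\}^\perp$, extended by the identity. Given $\omega$, $I'$ and $i$, the pair $(OC,OE)$ has the same law as $(C,E)$.

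We claim that with high probability $Ox^*(t\varepsilon)$ is optimal for $O(C+t\varepsilon E)$. Since $n\varepsilon^{2/3}\to0$, the set $I'$ lies in the support of $x^*(t\varepsilon)$. So the payoff vector against the optimal strategy of $Y$ is constant on $I'$, and $O$ fixes it. The payoff vector of $Y$ is unchanged, and $O$ fixes $\one$. Only positivity remains to be checked. In units of $\|x^*(0)\|/\sqrt k$, the increment on $I'$ has norm $O(\varepsilon^{2/3}\sqrt n)=O(\varepsilon^{1/2})$. By (\ref{count}) all gaps in $I'$ exceed $\varepsilon^{2/5}$ with high probability. This proves the claim.

The vector $(\xi_i^t)_t$ therefore has the same limit law as $((O\xi^t)_i)_t$. By the limits of the sample averages, the projection of $\xi^t_{I'}$ on the span of $\one_{I'},x_{I'}$ has $i$th coordinate tending to zero. The projection of the $i$th basis vector on that span also tends to zero. What remains is the scalar product of the vectors $\xi^t_{I'}$ with one uniformly oriented vector of length $1+o(1)$ in dimension $n-2\to\infty$. It is asymptotically Gaussian with covariance $\lim\xi^t_{I'}\cdot\xi^{t'}_{I'}/n$.
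\end{proof}

These results also limit what a player can learn from noisy payoffs, by any method.

\begin{corollary}
Let $M/N\to\alpha\in(0,\infty)$ and $\varepsilon\to0$, and suppose that only $A=C+\varepsilon E$ is observed. The pair $(S,T)$ can be recovered with probability tending to one if and only if $\varepsilon N^{3/2}\to0$. If $\varepsilon N^{3/2}\to\infty$, then every estimator $\hat x$, randomized or not, satisfies
\[
\|\hat x-x^*\|/\|x^*\|\ge(2^{-1/6}-o(1))\,K_X\,\varepsilon^{2/3}
\]
with probability tending to one. Some estimator attains this bound asymptotically.
\end{corollary}

\begin{proof}
Two independent samples from the law of $C$ given $A$ have entrywise correlation $1/(1+\varepsilon^2)$. Up to scale they form a zero-sum pair with noise strength asymptotic to $\sqrt2\,\varepsilon$. If a rule finds $(S,T)$ with probability $p_0$, then by Jensen's inequality two samples have equal supports with probability at least $p_0^2$. By Theorem \ref{main}(b) and (c), $p_0\to1$ forces $\varepsilon N^{3/2}\to0$. Part (a) gives the converse.

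Now let $\varepsilon N^{3/2}\to\infty$ and take $n$ samples. By part (c) their optimal strategies form asymptotically a regular simplex, of relative side $\delta=2^{1/3}K_X\varepsilon^{2/3}$. The mean squared distance from any point to its vertices is at least $(1-1/n-o(1))\delta^2/2$. Suppose that an estimator has error at most $(1-\eta)\delta/\sqrt2$ with probability at least $p_0>0$ along a subsequence. Then it is that close to all $n$ samples with probability at least $p_0^n$. For large fixed $n$ this is a contradiction.

Conversely, the true matrix is one more sample. So the average of the optimal strategies of $n$ samples has squared error $(1+1/n+o(1))\delta^2/2$. Let $n\to\infty$ slowly.
\end{proof}

For example, suppose each payoff is observed $n$ times with independent standard Gaussian errors, so that $\varepsilon=n^{-1/2}$. The best possible error then decays like $n^{-1/3}$ throughout $1\ll n\ll N^3$. The strategies in use can be identified reliably only when $n\gg N^3$.

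To summarize, we have described the response of a large Gaussian matrix game to Gaussian payoff noise of any vanishing strength. The smooth dependence on payoffs that holds for a generic fixed game is confined to $\varepsilon=O(N^{-3/2})$, and it ends according to the explicit law (\ref{surv}). Beyond this scale the equilibrium is still stable, even against perturbations that are not zero-sum, but its displacement has the exponent $2/3$. The proofs use Gaussian conditioning throughout, and we make no claim for other payoff distributions. It would be interesting to know whether $P(\tau)$ is universal, whether Theorem \ref{fbm} holds in a space of paths, and how many equilibria a typical non-zero-sum perturbation creates above the threshold.

\end{document}
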